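# Fair for All in Polynomial Time: Best-effort Guarantees for Arbitrarily Rare Hidden Groups

Claude

*Autonomous unpublished manuscript*

## Abstract

Best-effort fairness asks one learner to do nearly as well on each group as the best classifier for that group. When the groups are unrestricted, known guarantees decay polynomially with a group's share of the data, assume well-behaved features, or require an intractable search. We study linear classification on data made of *cells*, such as people, sites, or combinations of protected attributes. Every union of disjoint cells is a potential group.

We give a deterministic polynomial-time learner that satisfies a Perceptron-type bound on all of these groups at once. If a union of $k$ cells is separable with margin $1/W$, the learner makes $\tilde O(W^2+kW^{4/3})$ mistakes on it. Nothing is assumed about the other cells, and their number enters only logarithmically. Learning each cell separately costs $kW^2$. The bound extends to non-separable groups, multi-class labels and convex losses.

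We also give evidence that no efficient learner improves the exponent $4/3$. Any improvement would solve a planted problem on which, as we prove, all low-degree tests fail.

## 1 Introduction

The groups that a classifier harms are often unknown to its designers. Krishnaswamy et al. (2020) therefore proposed to protect very large classes of groups, measuring each group against its own best classifier. They gave two methods. Their Proportional Fairness (PF) classifier covers every subset of the data, but its accuracy guarantee is scaled by the subset's share of the data. Their BeFair framework aims for a guarantee that does not depend on this share. It covers only linear groups, and it relies on a heuristic for a non-convex search over groups and classifiers.

One would like both properties, with a provably efficient algorithm. This is impossible if a group can be any set of points, because the group could be the set of the learner's mistakes. In many applications, however, a group is a set of people or communities, and each of these accounts for many points.

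**Example 1.** A service has $d^3$ customers. Each contributes $d^{0.8}$ labeled points from the unit ball of $\mathbb R^d$. An unrecorded community of $d$ customers follows one linear rule with margin $d^{-1/2}$. The other customers are arbitrary.

A single classifier may ignore this community, and the PF bound promises it accuracy $d^{-2}$. A separate classifier for each customer needs about $d$ points, which no customer has. The community has ample data in total, but there are exponentially many candidates for it. The learner constructed below has error rate $\tilde O(d^{-2/15})$ on this community, and on every other community like it.

The example raises two questions. *Can an efficient learner let every hidden group share its data, however rare the group is? If so, what must each member pay because the group is hidden?* We answer the first question affirmatively. For the second, we prove an upper bound and give evidence that it is tight.

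### 1.1 Related literature

Best-effort guarantees are also studied as multi-group learning (Blum and Lykouris, 2020; Rothblum and Yona, 2021; Tosh and Hsu, 2022). General algorithms enumerate the groups, call an oracle for group–classifier pairs (Deng et al., 2024), or list the groups containing a point (Okoroafor, 2026). In our setting a point lies in exponentially many groups. Decoupled classifiers (Dwork et al., 2018) are efficient, but in their basic form share no data between cells.

The closest algorithm is that of Goldman and Warmuth (1995). It predicts an $n\times d$ binary matrix with $K$ distinct rows, making $Kd+O(n\sqrt{d\log K})$ mistakes in total. This corresponds to features that are standard basis vectors. We borrow their idea of keeping a weight for each pair of rows.

For general features, Herbster et al. (2020) compete with $K$ linear rules at a cost per task that is linear in $K$. Learning from small batches has also been studied for mixed and list-decodable regression (Kong et al., 2020; Das et al., 2023; Diakonikolas et al., 2025). Those results assume random, well-conditioned features, and their batch sizes grow as the group becomes rarer. To our knowledge, for arbitrary features and arbitrarily rare groups, no polynomial-time method was known to improve on decoupling.

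Our proof uses several known tools:

- We predict so that a family of statistical tests cannot gain, as in defensive forecasting (Vovk et al., 2005). The update is that of Cesa-Bianchi et al. (2007).
- The preconditioner is that of the second-order Perceptron and the online Newton step (Cesa-Bianchi et al., 2005; Hazan et al., 2007).
- One step uses the dyadic argument of Rademacher and Menshov.

The new ingredient is a vector-balancing theorem. It is related to the Gram–Schmidt walk (Bansal et al., 2018) and to online balancing against oblivious adversaries (Alweiss et al., 2021). Our adversary is adaptive, and in exchange we may slightly reweight past vectors.

Our hard instance builds on the negatively spiked model of Bandeira et al. (2020). We analyze it using the samplewise degree of Brennan et al. (2021).

### 1.2 Our model and results

There are $T\ge2$ rounds and $n$ *cells*. A cell is a set of rounds, and cells may overlap. The learner knows $n$ and $T$. In round $t$ it is told which cells contain $t$, and it chooses $\theta_t\in\mathbb R^d$. It then receives $x_t$ with $\|x_t\|\le1$, predicts the sign of $\langle\theta_t,x_t\rangle$, and sees the label $y_t\in\{\pm1\}$. The sequence may be chosen by an adaptive adversary.

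A *group* $g$ is a union of $k\ge1$ pairwise disjoint cells. If the cells are people, every set of people is a group. If they are the value combinations of some protected attributes, every Boolean function of those attributes defines a group. Let $\mathrm{err}_g$ be the learner's number of mistakes on $g$, and let
$$\mathrm{hinge}_g(w)=\sum_{t\in g}\max\{0,\,1-y_t\langle w,x_t\rangle\}.$$
We call $g$ *$W$-separable* if $\mathrm{hinge}_g(w)=0$ for some $\|w\|\le W$. Throughout, $W\ge1$ and
$$L=2\log_2(2nT),\qquad \Gamma=\Gamma(k,W)=L\,W^2+L^{5/3}\,k\,W^{4/3}.$$

| Method | Time | Mistakes on a $W$-separable group of $k$ cells |
|---|---|---|
| Perceptron that is told the group (Novikoff, 1962) | polynomial | $W^2$ |
| Sleeping experts over one Perceptron per group | exponential | $O(W^2+k\log n)$ |
| One Perceptron per cell, for disjoint cells | polynomial | $kW^2$ |
| **Theorem 2** | **polynomial** | $\tilde O(W^2+kW^{4/3})$ |

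This model differs from that of Krishnaswamy et al. in three ways. First, the classifier may depend on a point's cells, which is necessary when groups follow conflicting rules. Second, the benchmark is the hinge loss, since competing with the 0–1 loss is conditionally hard even for one group (Daniely, 2016). Third, the model is online. Corollary 1 gives the batch version.

Section 2 states the lower bound and the main theorem. Section 3 gives the algorithm. All proofs are in the Appendix. Running times count arithmetic operations.

## 2 Best-effort guarantee for all groups

We begin with the limits of efficient learning, in the simplest case where the cells partition the rounds. Say that a learner has *cell exponent* $a\ge0$ if, for some constant $C_0\ge1$, its expected number of mistakes on every $W$-separable group of $k$ cells is at most
$$(W^{C_0}+kW^a)\,L^{C_0}.$$
The learner may be randomized, may use any kind of classifier, and may be told $W$.

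**Definition 1 (Planted Margin).** The input is $n$ cells of $m$ labeled points each. The task is to distinguish two distributions with probability $1-o(1)$.

- Under $Q$, all features are $N(0,I_d)$, all labels are uniform, and everything is independent.
- Under $P$, a unit vector $v$ is drawn uniformly, and each cell is marked independently with probability $n^{-1/2}$. Points are drawn as under $Q$, except that each point of a marked cell is conditioned on $y\langle v,x\rangle\in[d^{-1/4},2d^{-1/4}]$.

A statistic is *$\ell$-local* if it is a sum of functions in $L^2(Q)$, each depending on at most $\ell$ cells. Every polynomial of degree $\ell$ is $\ell$-local.

We also use the bipartite planted clique conjecture (Brennan and Bresler, 2020). It concerns polynomially related $n$ and $d$, with $k=o(\sqrt n)$ and $q=o(\sqrt d)$. It states that no polynomial-time algorithm distinguishes a uniform $n\times d$ sign matrix from one in which a random $k\times q$ submatrix is set to $+1$.

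**Theorem 1.**

(a) *A polynomial-time learner with cell exponent $a<4/3$ yields a polynomial-time algorithm for Planted Margin with $n=\mathrm{poly}(d)$ and $m=\lceil d^{1-c}\rceil$, for some $c>0$.*

(b) *There is an absolute constant $C$ such that, if $d\ge C$ and $\ell m\ln d\le d/C$, then for every $n$ and every $\ell$-local $F$,*
$$(\mathbb E_PF-\mathbb E_QF)^2\le C\,\frac{\ell m\ln d}{d}\,\mathrm{Var}_QF.$$
*In particular, on the instances in (a), every $d^{c/2}$-local statistic has advantage $o(1)$ standard deviations.*

(c) *A polynomial-time learner with cell exponent $a<1$ refutes the bipartite planted clique conjecture.*

Part (b) is the usual low-degree evidence for hardness. It does not prove hardness for all algorithms, and such evidence can fail (Holmgren and Wein, 2021). The optimality of $4/3$ is therefore conditional on the hardness of Planted Margin. Part (c) shows, under an established conjecture, that some polynomial cost per cell is necessary.

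### 2.1 The Fair Perceptron

Our main result attains the exponent $4/3$, unconditionally. The learner is Algorithm 1 in Section 3.

**Theorem 2.** *The Fair Perceptron is deterministic and runs in time $\mathrm{poly}(n,T,d)$. On every sequence, simultaneously for every group $g$ of $k$ cells, every $W\ge1$ and every $\|w\|\le W$,*
$$\mathrm{err}_g\le\mathrm{hinge}_g(w)+15\sqrt{\Gamma\cdot\mathrm{err}_g}.$$
*Hence $\mathrm{err}_g\le225\,\Gamma$ if $g$ is $W$-separable. In general, for every $\delta>1$,*
$$\mathrm{err}_g\le\delta\cdot\mathrm{hinge}_g(w)+\frac{57\,\delta^2}{\delta-1}\,\Gamma .$$

The last inequality has the form of the $\delta$-BeFair$(\gamma)$ constraint of Krishnaswamy et al. It also holds out of sample.

**Corollary 1.** *Let the cells be fixed subsets of the input domain, let the $T$ examples be i.i.d., and fix $\beta\in(0,1]$. Let $\bar h$ be the uniform mixture of the learner's $T$ successive prediction rules. With probability at least $1-1/T$, for every $g$ and $w$ as above, a fresh example satisfies*
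$$\Pr[\text{it lies in } g\text{ and }\bar h\text{ errs}]\le\frac{(1+\beta)^2\,\mathrm{hinge}_g(w)+O(\Gamma/\beta)}{T}.$$

**Interpreting the results.** A Perceptron trained on $g$ alone satisfies $\mathrm{err}_g\le\mathrm{hinge}_g(w)+\sqrt{W^2\,\mathrm{err}_g}$. Up to logarithms, Theorem 2 gives every group this inequality, with an extra $W^{4/3}$ for each of its cells. The group's share of the data does not appear.

If the data consists of $K$ separable groups with $n$ cells in total, summing gives $\tilde O(KW^2+nW^{4/3})$ mistakes. The cost per cell does not grow with $K$. If the cells are all time intervals, a rule that recurs in $k$ separate periods costs $\tilde O(W^2+kW^{4/3})$, whatever happens between those periods.

## 3 Best-effort guarantees from a balancing game

The Perceptron analysis bounds the length of the sum of the vectors $y_tx_t$ over all mistakes. We need such a bound for every group at once. This leads to a two-player game.

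**Problem 1 (Balancing).** In each of at most $T$ steps, the adversary names the cells that contain the step. The learner announces $\theta$. The adversary then chooses $z$ with $\|z\|\le1$ and $\langle\theta,z\rangle\le0$. The learner wants the sum of the vectors $z$ in every group to be short.

With plain sums the learner cannot do well. In the plane, the adversary can always play a unit vector perpendicular to $\theta$, signed to lengthen the current cell's sum. After $r$ steps per cell, every cell's sum has length at least $\sqrt r$. A sixth of these sums lie in one $60^\circ$ sector. They form a group of $k$ cells whose sum has length $\Omega(k\sqrt r)$, which is no better than decoupling.

The Perceptron argument, however, tolerates weights close to $1$. Such weights reduce the length to $\tilde O(\sqrt{kr}+kr^{1/4})$. Put $H=\lceil\log_2T\rceil+1$ and $\mathcal E=\{2^{-j}:0\le j<H\}$.

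**Theorem 3.** *The learner has a deterministic polynomial-time strategy with the following property. Take any $\varepsilon\in\mathcal E$ and any $k$ cells, no two of which share a step. Let $S$ be the set of their steps and let $m=|S|$. Then there are weights $c_t\in[1-\varepsilon,1+\varepsilon]$ such that*
$$\Big\|\sum_{t\in S}c_tz_t\Big\|^2\le40\,L\,m+\frac{72\,L^{5/2}}{\varepsilon}\,k^{3/2}m^{1/2}.$$

### 3.1 Solving the game via preconditioned tests

The following objects are kept separately for each $\varepsilon\in\mathcal E$. Set $\lambda=8L/\varepsilon^2$. Fix a cell $i$, and number its own vectors $z_1,z_2,\dots$ in order of arrival. Define
$$A_r=I+\frac1\lambda\sum_{s\le r}z_sz_s^\top,\qquad \tilde z_r=A_{r-1}^{-1}z_r .$$
Let $u_i$ be the sum of the cell's vectors $\tilde z_r$ so far.

A *test* has a fixed rate $\eta>0$ and takes a value $b$ in each step. The value is $0$ unless specified below. A dyadic interval is a set $\{p2^j+1,\dots,(p+1)2^j\}$ with integers $p,j\ge0$.

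1. **Weight tests.** There is one for each cell, position $s\le T$ and sign. At the cell's $r$-th step, if $r>s$, its value is $\pm\langle z_s,\tilde z_r\rangle$. Its rate is $\varepsilon/4$.

2. **Block tests.** There is one for each cell and dyadic interval $J\subseteq[1,2^{H-1}]$. At the cell's $r$-th step, if $r\in J$, its value is $\langle\sum_{s\in J,\,s<r}\tilde z_s,\ \tilde z_r\rangle$. Its rate is $1/(5|J|)$.

3. **Pair tests.** There is one for each unordered pair of cells and each $M\in\{1,2,4,\dots,2^{H-1}\}$. Suppose the step lies in one cell $i$ of the pair but not in the other cell $j$, and fewer than $M$ earlier steps lie in their union. Then its value is $\langle u_j,\tilde z\rangle$, where $\tilde z$ is the new preconditioned vector of $i$. Its rate is $1/(H\sqrt{40\lambda M})$.

Every value has the form $b=\langle f,z\rangle$, where $z$ is the adversary's move and the vector $f$ is known before that move.

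> **Algorithm 1: Fair Perceptron**
>
> Give every test, for every $\varepsilon\in\mathcal E$, a capital $\omega=1$. In each round:
>
> 1. Receive the cells of the round and compute each test's vector $f$.
> 2. Predict with $\theta=\sum_{\text{tests}}\omega\,\eta\,f$.
> 3. If the prediction is wrong, record a step with $z=yx$. Multiply each $\omega$ by $1+\eta\langle f,z\rangle$, and update the cells that contain the step.

The strategy in Theorem 3 is the same rule, with every step recorded.

The weight tests keep $u_i$ equal to a slightly reweighted sum of the cell's vectors. The block tests keep its partial sums short. The pair tests prevent different cells' sums from aligning. They can do so because preconditioning limits the total variance that a cell contributes in any fixed direction, however many steps it has. The algorithm needs only inner products between examples, so it also applies to kernels.

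### 3.2 More general versions

The same game handles several labels, unequal costs for false positives and false negatives, and regression.

**Corollary 2.**

(a) *Consider a finite label set and a feature map with $\|\Phi(x,y)\|\le1/2$. Theorem 2 holds with the hinge loss $\max_{y'\ne y}\max\{0,1-\langle w,\Phi(x,y)-\Phi(x,y')\rangle\}$.*

(b) *Suppose round $t$ ends by revealing a convex, $1$-Lipschitz loss $\varphi_t:\mathbb R\to[0,\infty)$ that vanishes somewhere in $[-1,1]$. Given subgradients, a deterministic polynomial-time learner predicts $\hat y_t\in[-1,1]$ so that, for every group $g$ of $k$ cells and every $\|w\|\le W$,*
$$\sum_{t\in g}\varphi_t(\hat y_t)\le\sum_{t\in g}\varphi_t(\langle w,x_t\rangle)+30\sqrt{\Gamma\,|g|}.$$

## 4 Conclusions

A polynomial-time learner can give a best-effort guarantee to every union of disjoint cells, however small its share of the data. It never searches for a group, and its tests involve at most two cells at a time. Theorem 1 indicates that tests on any constant number of cells would not improve the exponent.

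Two questions remain. Can the lower bound of $4/3$ be derived from a standard assumption? What cost per cell is achievable at running times between polynomial and exponential?

## Appendix A: Omitted proofs

### A.1 Proof of Theorem 1

Both reductions use the same test. Run the learner on $n$ cells of $m$ points, and answer "planted" if it makes at most $m/4$ mistakes on some cell.

Suppose the labels are independent fair coins, independent of the features. Then the number of mistakes on each cell is $\mathrm{Binomial}(m,1/2)$. The test answers "planted" with probability at most $ne^{-m/8}$, which is $o(1)$ for the parameters below.

Suppose instead that some group of $k$ cells receives $o(km)$ mistakes in expectation. By Markov's inequality, the test then answers "planted" with probability $1-o(1)$.

**(a)** Choose $c>0$ with $3a/4<1-c$. Put $W=2d^{3/4}$ and $n=d^{2\lceil C_0\rceil+2}$. Give the learner the features $x/\max\{2\sqrt d,\|x\|\}$. Under $Q$, the labels are independent coins.

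Under $P$, with probability $1-o(1)$, all features satisfy $\|x\|\le2\sqrt d$ and the number of marked cells is $k\ge\sqrt n/2\ge W^{C_0}$. On every marked point,
$$y\Big\langle Wv,\frac{x}{2\sqrt d}\Big\rangle\ge\frac{2d^{3/4}\,d^{-1/4}}{2\sqrt d}=1.$$
So the marked cells form a $W$-separable group. The expected number of mistakes on it is at most $k(1+W^a)L^{C_0}=o(km)$.

**(b)** Put $\tau=d^{-1/4}$ and $\alpha=n^{-1/2}$. Given $v$, let $R_{v,i}$ be the likelihood ratio of cell $i$ when marked against the same cell when unmarked. Then
$$\frac{dP}{dQ}=\mathbb E_v\prod_{i=1}^n\big(1+\alpha(R_{v,i}-1)\big)=\sum_{J\subseteq[n]}G_J,\qquad G_J=\alpha^{|J|}\,\mathbb E_v\prod_{i\in J}(R_{v,i}-1).$$
Under $Q$, the function $G_J$ is orthogonal to every function that ignores some cell of $J$. Hence the $G_J$ are mutually orthogonal, and those with $|J|>\ell$ are orthogonal to $F$. By Cauchy–Schwarz, it suffices to show that
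$$\Delta:=\sum_{1\le|J|\le\ell}\mathbb E_QG_J^2=\sum_{j=1}^{\ell}\binom nj\alpha^{2j}\,\mathbb E\big(K(\rho)^m-1\big)^j$$
is $O(\ell m\ln d/d)$. Here $\rho=\langle v,v'\rangle$ for an independent copy $v'$ of $v$, and $K(\rho)$ is the inner product of the two single-point likelihood ratios.

Let $\xi,\xi'$ be independent standard normals conditioned to lie in $[\tau,2\tau]$. For $|\rho|<1$, the bivariate normal density gives
$$K(\rho)=\mathbb E_{\xi,\xi'}\left[(1-\rho^2)^{-1/2}\exp\frac{2\rho\,\xi\xi'-\rho^2(\xi^2+\xi'^2)}{2(1-\rho^2)}\right].$$
For $|\rho|\le1/2$, this implies $|\ln K(\rho)|\le\rho^2+8\tau^2|\rho|$. For all $\rho$ we have $0\le K(\rho)\le d$, because a single-point likelihood ratio is $O(1/\tau)$ and $d$ is large. Using the first bound for $|\rho|\le1/2$ and the second otherwise,
$$|K(\rho)^m-1|\le e^\psi-1,\qquad\psi:=m\,(8\tau^2|\rho|+4\rho^2\ln d).$$

Put $Z=\sqrt d\,\rho$ and $\zeta=8\ell m\ln d/d$. For $C\ge32$ we have $\zeta\le1/4$. Since $\tau^2|\rho|=|Z|/d$, we get $\ell\psi\le\zeta(1+Z^2)$. The even moments of $Z$ are at most those of a standard normal, so $\mathbb Ee^{\zeta Z^2}\le(1-2\zeta)^{-1/2}$.

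Finally, $\binom nj\alpha^{2j}\le1/j!$, and $(e^\psi-1)^j\le e^{\ell\psi}-1$ for $1\le j\le\ell$. Therefore
$$\Delta\le2\,\mathbb E(e^{\ell\psi}-1)\le2\big(e^\zeta(1-2\zeta)^{-1/2}-1\big)=O(\zeta).$$

**(c)** Choose $c>0$ with $a/2<1/2-2c$. Put $k=d^{\lceil C_0\rceil}$, $n=k^3$, $q=\lfloor d^{1/2-c}\rfloor$ and $W=\sqrt d$. Let $m$ be the least odd integer above $d^{1/2-2c}$.

Independently for each entry of the input matrix, draw $m$ uniform signs conditioned on their majority being that entry. Each row thus gives $m$ vectors $z\in\{\pm1\}^d$. Form a cell from the points $(yz/\sqrt d,\ y)$, using a fresh uniform label $y$ for each. If the matrix is uniform, all coordinates of all vectors $z$ are independent and uniform. The labels are then independent of the features.

Now suppose a submatrix with column set $B$ is planted. A sum of $m$ uniform signs has expected absolute value at least $\sqrt{m/3}$, by its second and fourth moments. So each sign drawn for a planted entry has mean at least $1/\sqrt{3m}$.

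For a vector $z$ from a planted row, $\sum_{j\in B}z_j$ is a sum of $q$ independent signs. Its mean is at least $q/\sqrt{3m}=\sqrt q\cdot d^{\Omega(1)}$. By Hoeffding's inequality and a union bound, all these sums exceed $\sqrt q$ with probability $1-o(1)$. The planted rows are then separated by $w=\sqrt{d/q}\,\mathbf 1_B$, whose norm is $W$. They receive at most $k(1+W^a)L^{C_0}=o(km)$ mistakes in expectation. ∎

### A.2 Proof of Theorem 3

**Lemma 1.** *For every cell and every $\varepsilon\in\mathcal E$, we have $\|\tilde z_r\|\le1$ and*
$$\sum_r\langle p,\tilde z_r\rangle^2\le2\lambda\|p\|^2\quad\text{for all }p\in\mathbb R^d.\tag{1}$$
*After $r$ steps of cell $i$, $\|u_i\|^2\le2\lambda r$. Moreover,*
$$u_i=\sum_sc_sz_s,\qquad\text{where }\ c_s=1-\frac1\lambda\sum_{r>s}\langle z_s,\tilde z_r\rangle.\tag{2}$$

*Proof.* The first claim holds because $A_{r-1}\succeq I$. By the Sherman–Morrison formula and $\lambda\ge1$,
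$$A_{r-1}^{-1}-A_r^{-1}=\frac{\tilde z_r\tilde z_r^\top}{\lambda+\langle z_r,\tilde z_r\rangle}\succeq\frac{\tilde z_r\tilde z_r^\top}{2\lambda}.$$
Summing over $r$ gives $\sum_r\tilde z_r\tilde z_r^\top\preceq2\lambda I$, which is (1). By Cauchy–Schwarz and (1), $\langle p,u_i\rangle^2\le2\lambda r$ for every unit vector $p$.

The equation $A_{r-1}\tilde z_r=z_r$ reads $\tilde z_r=z_r-\lambda^{-1}\sum_{s<r}\langle z_s,\tilde z_r\rangle z_s$. Summing over $r$ gives (2). ∎

**Lemma 2.** *At every time, the past values of every test satisfy*
$$\sum b\le\eta\sum b^2+L/\eta.\tag{3}$$

*Proof.* By Lemma 1, $|b|$ is at most $1$ for a weight test, $|J|$ for a block test, and $\sqrt{2\lambda M}$ for a pair test. In each case $|\eta b|\le1/2$, so all capitals stay positive.

A step changes the total capital by $\sum\omega\eta\langle f,z\rangle=\langle\theta,z\rangle\le0$. Since $H\le T$, the number of tests is at most
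$$H(2nT+4nT+n^2H)\le7n^2T^2\le e^L.$$
Each capital $\prod(1+\eta b)$ is therefore at most $e^L$. Take logarithms and use $\ln(1+x)\ge x-x^2$ for $|x|\le1/2$. ∎

Now fix $\varepsilon$ and the $k$ cells. Let $m_i$ be the number of steps of cell $i$. Cells with no steps have $u_i=0$ and contribute nothing below.

**The weights are close to 1.** By (1), a weight test has $\sum b^2\le2\lambda$. Applying (3) with both signs gives
$$\Big|\sum_{r>s}\langle z_s,\tilde z_r\rangle\Big|\le\frac{\varepsilon\lambda}2+\frac{4L}\varepsilon=\varepsilon\lambda.$$
Thus the coefficients in (2) lie in $[1-\varepsilon,1+\varepsilon]$. The cells share no step, so $\sum_iu_i=\sum_{t\in S}c_tz_t$. It remains to bound $\|\sum_iu_i\|^2$.

**Block sums are short.** Fix a cell and a dyadic interval $J$. Let $R$ be the largest norm of a partial sum $\sum_{s\in J,\,s\le r}\tilde z_s$. Every value of the corresponding block test has $|b|\le R$. Expand the squared norm at a time when $R$ is attained, and apply (3):
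$$R^2\le|J|+2\sum b\le|J|+\tfrac25R^2+10L|J|.$$
Hence
$$R^2\le20L|J|.\tag{4}$$
The vector $u_i$ is a partial sum of an initial dyadic interval of length less than $2m_i$. So
$$\|u_i\|^2\le40Lm_i.\tag{5}$$

**Different cells do not align.** Fix two of the cells, $i\ne j$. Let $M$ be the least power of two with $M\ge m_i+m_j$. Since $m_i+m_j\le T$, there is a pair test with this $M$. It is active in every step of either cell, and its value in such a step is the increment of $\langle u_i,u_j\rangle$. So its values sum to the final $\langle u_i,u_j\rangle$.

We cannot apply (1) to these values directly, because $u_j$ changes between the steps of $i$. Let $\mathcal J$ be the family of dyadic intervals contained in $[1,m_j]$. For $J\in\mathcal J$, let $p_J$ be the sum of the preconditioned vectors of cell $j$ at positions in $J$. At every time, $u_j$ is a sum of at most $H$ of the vectors $p_J$, with distinct $J$. By Cauchy–Schwarz, the value at the $r$-th step of $i$ satisfies
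$$b^2\le H\sum_{J\in\mathcal J}\langle p_J,\tilde z_r\rangle^2 .$$
Inequality (1) holds for all vectors at once, so it applies to each $p_J$. Using (1), then (4), then $\sum_{J\in\mathcal J}|J|\le Hm_j$, we get
$$\sum_{\text{steps of }i}b^2\le2\lambda H\sum_{J\in\mathcal J}\|p_J\|^2\le40\lambda H^2L\,m_j.$$
Adding the symmetric bound for the steps of $j$ gives $\sum b^2\le40\lambda H^2LM=L/\eta^2$. Now use (3), together with $H\le L$ and $M\le2(m_i+m_j)$:
$$\langle u_i,u_j\rangle\le\frac{2L}\eta\le\frac{2\sqrt{640}\;L^{5/2}}{\varepsilon}\sqrt{m_i+m_j}.\tag{6}$$

**Summing up.** By Cauchy–Schwarz, $\sum_{i,j}\sqrt{m_i+m_j}\le k\sqrt{2km}$, where the sum is over ordered pairs. Add (5) over all $i$ and (6) over all $i\ne j$. Since $2\sqrt{1280}<72$,
$$\Big\|\sum_iu_i\Big\|^2\le40Lm+\frac{72L^{5/2}}\varepsilon k^{3/2}m^{1/2}.$$
There are at most $7n^2T^2$ tests, and each is updated by elementary linear algebra. So the strategy runs in polynomial time. ∎

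### A.3 Proof of Theorem 2

**Lemma 3.** *In the setting of Theorem 3, suppose $m>\Gamma(k,W)$. Then there are weights $c_t\ge0$ with*
$$|c_t-1|\le2\sqrt{\Gamma/m}\qquad\text{and}\qquad W\,\Big\|\sum_{t\in S}c_tz_t\Big\|\le11\sqrt{\Gamma m}.$$

*Proof.* We have $1/T\le\sqrt{\Gamma/m}<1$. So some $\varepsilon\in\mathcal E$ lies between $\sqrt{\Gamma/m}$ and $2\sqrt{\Gamma/m}$. The weights from Theorem 3 are nonnegative because $\varepsilon\le1$. They satisfy
$$W^2\Big\|\sum_{t\in S} c_tz_t\Big\|^2\le40\,(LW^2)\,m+\frac{72}{\varepsilon}\big(L^{5/3}kW^{4/3}\big)^{3/2}m^{1/2}\le112\,\Gamma m.\qquad∎$$

On a mistake, $\langle\theta,yx\rangle\le0$. The mistakes therefore form a legal play of the game. Let $S$ be the set of mistakes in $g$, let $m=|S|=\mathrm{err}_g$, and let $h=\mathrm{hinge}_g(w)$.

If $m\le\Gamma$ or $m\le h$, the first inequality of the theorem is immediate. Otherwise take the weights of Lemma 3. Each $\langle w,z_t\rangle$ is at least $1$ minus the hinge loss in round $t$, so
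$$\sum_{t\in S}c_t\langle w,z_t\rangle\ge m-h-2\sqrt{\Gamma/m}\,(m+h)\ge m-h-4\sqrt{\Gamma m}.$$
The left side is at most $11\sqrt{\Gamma m}$. Hence $m\le h+15\sqrt{\Gamma m}$.

For $h=0$ this gives $m\le225\Gamma$. For the last claim, substitute
$$15\sqrt{\Gamma m}\le(1-1/\delta)\,m+\frac{225\,\Gamma}{4(1-1/\delta)}$$
and rearrange. ∎

### A.4 Proof of Corollary 1

Fix a group $g$ of $k$ cells. Let $p_t$ be the probability, given the past, that example $t$ lies in $g$ and is misclassified. The quantity to be bounded is $\frac1T\sum_tp_t$.

A Bernoulli variable $X$ with mean $p$ satisfies $\mathbb Ee^{-\beta X}\le e^{-(1-e^{-\beta})p}$. Conditioning round by round,
$$\mathbb E\exp\Big((1-e^{-\beta})\sum_tp_t-\beta\,\mathrm{err}_g\Big)\le1.$$
Apply Markov's inequality with failure probability $T^{-1}(2n)^{-k}$. There are at most $n^k$ groups of $k$ cells, so the total failure probability is at most $1/T$.

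Since $1-e^{-\beta}\ge\beta/(1+\beta)$ and $\ln(T(2n)^k)\le\Gamma$, every group then satisfies
$$\sum_tp_t\le(1+\beta)(\mathrm{err}_g+\Gamma/\beta).$$
Theorem 2 with $\delta=1+\beta$ completes the proof. ∎

### A.5 Proof of Corollary 2

**(a)** Predict a label $y'$ that maximizes $\langle\theta,\Phi(x,y')\rangle$. On a mistake, play $z=\Phi(x,y)-\Phi(x,y')$. Then $\|z\|\le1$, $\langle\theta,z\rangle\le0$, and $\langle w,z\rangle$ is at least $1$ minus the hinge loss. The proof of Theorem 2 uses nothing else about $z$.

**(b)** Play the game in $\mathbb R^{d+1}$, with one step per round. Define the affine function $G(s)=\langle\theta,(x_t,-s)\rangle$. Choose the prediction $\hat y_t$, and afterwards a subgradient $\sigma_t$ of $\varphi_t$ at $\hat y_t$, as follows.

- If $G(1)\ge0$, take $\hat y_t=1$ and $\sigma_t\ge0$.
- Otherwise, if $G(-1)\le0$, take $\hat y_t=-1$ and $\sigma_t\le0$.
- Otherwise take $\hat y_t$ to be the root of $G$ in $(-1,1)$, and take any $\sigma_t$.

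Subgradients with these signs exist because $\varphi_t$ has a minimizer in $[-1,1]$. In each case $z_t=-\sigma_t(x_t,-\hat y_t)/\sqrt2$ is a legal move. Put $\bar w=\sqrt2\,(w,1)$, so that $\|\bar w\|\le2W$. By convexity,
$$\varphi_t(\hat y_t)-\varphi_t(\langle w,x_t\rangle)\le\langle\bar w,z_t\rangle.$$

Let $m=|g|$. Let $\Lambda$ and $h$ be the losses on $g$ of the learner and of $w$. Since $\varphi_t\le2$ on $[-1,1]$, we have $\Lambda\le2m$. The claim is immediate if $m\le\Gamma$ or $\Lambda\le h$. Otherwise multiply the last display by the weights of Lemma 3 and sum over $g$:
$$\Lambda-h\le2\sqrt{\Gamma/m}\,(\Lambda+h)+22\sqrt{\Gamma m}\le30\sqrt{\Gamma m}.\qquad∎$$
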